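# CONVEX PROGRAMS FOR THE SVM WITH RANDOMIZED RESPONSE: A TIGHT TRADE-OFF BETWEEN SIZE AND PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When labels are released by randomized response, the linear support vector machine (SVM) can be estimated from a corrected hinge loss, but this loss is not convex. We determine the cost of restoring convexity when one may add variables, use any convex loss on a compact convex set, and decode the solution by any map. We assume bounded covariates in dimension $d\ge2$, a bounded parameter set, and an informative binary randomized response other than the identity. Suppose the loss is scaled to $[0,1]$, and that minimizing its expectation to within $\alpha^s$ must give excess hinge risk at most $\alpha$ for every distribution. For every $s\ge2$ and all $\alpha$ below an explicit threshold, the least number of variables is $\alpha^{-\Theta(d/s)}$. If only exact minimizers need to be accurate, the least number has order $\log(1/\alpha)$ for fixed $d$ and a fixed mechanism, and $O(d^2\log(1/\alpha))$ variables suffice. The lower bounds extend to every local ε-label-private randomizer. As an application, under the regularity conditions of the existing asymptotic theory, a convex program with $O(d^2\log n)$ variables reproduces the limit law of an estimator previously defined by minimizing near the unknown parameter.

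## 1 INTRODUCTION

The linear SVM (Cortes & Vapnik, 1995) is fitted by solving a convex program with $d+1$ variables. Randomized response (Warner, 1965) protects sensitive labels by flipping them at random, and it provides label differential privacy (LabelDP). Anonymous (2027) combines the two by debiasing and smoothing the hinge loss, and proves asymptotic normality. Proposition 1 of that paper shows that the resulting loss is not convex. Its Theorem 1 recovers convexity on a shrinking ball around the true parameter, and the estimator is defined as the minimizer over that ball.

We ask how far this local convexity can be improved. The failure of one loss does not answer the question, since nonconvex problems often become convex after variables are added. We therefore allow arbitrary convex programs and track two costs: the number of variables and the precision to which the program must be solved.

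The corrected loss is due to Natarajan et al. (2013). It stays convex for some losses, including the logistic loss (see also Patrini et al., 2016). Even when it does not, stochastic gradient descent minimizes its expectation, with optimal rates under local LabelDP (Chua et al., 2026). Long & Servedio (2010) showed that label noise defeats convex potentials of the margin, a class that has no added variables.

The general tools for bounding the size of a convex surrogate do not settle our problem. Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) use the codimension of flats in the level sets of the target. Level sets of the SVM parameter are cut out by $d+1$ linear score equations, so this method stops at $d+1$. Feldman et al. (2017) derive lower bounds from hardness for statistical queries, but hinge risk minimization is easy in that model. Dagan & Feldman (2020) prove exponential bounds for one round of queries, whereas solving a convex program may take many rounds. Osokin et al. (2017) study the precision required by particular surrogates.

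We obtain three results, for bounded covariates and parameters and $d\ge2$.

1. **A tight trade-off between size and precision.** For $s\ge2$ and sufficiently small $\alpha$, excess risk $\alpha$ at optimization tolerance $\alpha^s$ requires $\alpha^{-\Theta(d/s)}$ variables, and this many suffice. The constants in the exponent are universal. For constant $s$, a linear program over a grid of classifiers is therefore optimal up to the constant in the exponent.
2. **The size needed at unlimited precision.** Every convex program with $k$ variables has worst-case excess risk at least $e^{-\varepsilon-O(k)}$ under local ε-LabelDP, even when solved exactly. Under binary randomized response, $O(d^2\log(1/\alpha))$ variables achieve excess risk $\alpha$.
3. **Inference from a globally convex program.** Under the assumptions of Anonymous (2027), with the true parameter inside the parameter set, a convex program with $O(d^2\log n)$ variables yields an estimator within $O_p(1/n)$ of the localized one.

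Section 2 defines convex formulations. Section 3 gives the lower bounds, and Section 4 gives the constructions and the optimal size. Section 5 treats inference, and Section 6 concludes. All proofs are in the appendix.

## 2 CONVEX FORMULATIONS UNDER RANDOMIZED RESPONSE

Let $d\ge2$ and $D=d+1$. The augmented covariate is $X=(1,x)\in\mathbb R^D$, and we assume $|X|\le3$, where $|\cdot|$ is the Euclidean norm. Write $\theta=(\theta_0,\theta_{11},\dots,\theta_{1d})$ and $\Theta=\{|\theta|\le2\}$. For a distribution $P$ of $X$ and the true label $Y^*\in\{\pm1\}$, put

$$R_P(\theta)=\mathbb E(1-Y^*X^\top\theta)_+,\qquad \mathcal E_P(\theta)=R_P(\theta)-\min_\Theta R_P .$$

The analyst sees $X$ and a report $Y$ drawn from a known kernel $Q(\cdot\mid x,Y^*)$. The letters $c$ and $C$ denote positive universal constants whose values may change.

**Definition 1.** *A convex formulation of size $k$ consists of a nonempty compact convex set $\mathcal U\subset\mathbb R^k$, a loss $L(u;X,Y)$, and an arbitrary link $\psi:\mathcal U\to\Theta$. The loss is convex in $u$ on a fixed open convex neighborhood of $\mathcal U$. For each $u$ it is bounded and measurable in $(X,Y)$, and it takes values in $[0,1]$ when $u\in\mathcal U$.*

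**Definition 2.** *A formulation is $(\tau,\alpha)$-calibrated if, for every $P$ and every $u\in\mathcal U$,*

$$\mathbb EL(u;X,Y)\le\min_{v\in\mathcal U}\mathbb EL(v;X,Y)+\tau\quad\Longrightarrow\quad\mathcal E_P(\psi(u))\le\alpha .$$

*The least size of such a formulation is $k^*(\tau,\alpha)$.*

The range $[0,1]$ only fixes the unit of the tolerance $\tau$. The case $\tau=\alpha^s$ corresponds to a polynomial regret transfer bound, as in Bartlett et al. (2006). The case $\tau=0$ concerns only exact population minimizers. A formulation may depend on $d$, $Q$, $\tau$ and $\alpha$. Its size counts variables, not constraints or running time.

Binary randomized response reports the label $y$ truthfully with probability $p_y$. If $\Delta=p_{-1}+p_{+1}-1>0$, the corrected loss is

$$\tilde l(\theta;X,Y)=\Delta^{-1}\{p_{-Y}(1-YX^\top\theta)_+-(1-p_Y)(1+YX^\top\theta)_+\}.$$

It has mean $R_P(\theta)$ and satisfies $|\tilde l|\le7/\Delta$ on $\Theta$. So if convexity were dropped, $D$ variables would suffice with $\tau=\Delta\alpha/14$. If privacy were dropped, the hinge loss would give $D$ variables with $\tau=\alpha/7$.

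## 3 LOWER BOUNDS

The lower bounds use the first of the following assumptions, and the constructions use the second.

**Assumption 1.** *There are $\kappa\in(0,1]$ and a label $y$ such that $Q(\cdot\mid x,-y)\ge\kappa\,Q(\cdot\mid x,y)$ for all $x$.*

**Assumption 2.** *The mechanism is binary randomized response with $\Delta>0$.*

Every local ε-LabelDP randomizer satisfies Assumption 1 with $\kappa=e^{-\varepsilon}$. It may depend on $x$ and have any output space. Under Assumption 2, if $p_{-y}<1$, then Assumption 1 holds with $\kappa=(1-p_{-y})/p_y$. This covers all the ε- and (ε, δ)-LabelDP mechanisms selected in Anonymous (2027).

Call $P$ *regular* if $R_P$ has a global minimizer in $\Theta$ and Assumptions 3–6 of that paper hold. These require a unique minimizer with nonzero slope, smooth class densities with an integrable envelope, positive densities on patches of both margins, and sub-Gaussian covariates. The next two theorems remain true if calibration is required only for regular distributions.

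**Theorem 1.** *Suppose Assumption 1 holds and a formulation of size $k$ is $(\tau,\alpha)$-calibrated, where $0<\tau\le1$. Then for all integers $T\ge1$ and $1\le q\le d-1$,*

$$\alpha\ge\kappa\,\tau^{1/T}\,\big(2qTk^{1/q}\big)^{-CT}.$$

**Theorem 2.** *Suppose Assumption 1 holds and a formulation of size $k$ is $(0,\alpha)$-calibrated. Then $\alpha\ge\kappa\,C^{-k}$.*

Both theorems come from one observation. A misclassified negative example contributes a locally linear term to the hinge risk. Because its report can imitate that of a positive example, every convex loss must nevertheless give it at least $\kappa$ times the curvature of that positive example. A known background of negatives thus makes the surrogate objective much more curved than the part of it that depends on a few unknown positives.

We show that such an objective can be minimized with few linear measurements of the positives. For Theorem 1, $T$ rounds of $k$ measurements reach tolerance $\tau$. For Theorem 2, fewer than $2k$ measurements in total find an exact minimizer for a nearby distribution, however badly the program is scaled. We then prove that so few measurements cannot locate the SVM.

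## 4 OPTIMAL CONVEX FORMULATIONS

This section shows that the two lower bounds are attained.

### 4.1 Constructions

**Theorem 3.** *Suppose Assumption 2 holds and $0<\alpha\le1/2$. There are $(\tau,\alpha)$-calibrated formulations with each of the following properties.*

*(i) The formulation is a linear program, $k\le(25/\alpha)^D$, and $\tau=\Delta\alpha/28$.*

*(ii) For any prescribed integer $T\ge1$, $k\le T\,D^{CD}\alpha^{-D/T}$ and $\tau=(\Delta\alpha D^{-T})^{CT}$.*

*(iii) $k\le Cd^2\log(1/\alpha)$ and $\tau>0$.*

Parts (ii) and (iii) write an adaptive algorithm as a single convex program. Each round has its own block of variables. The blocks receive geometrically decreasing weights, as in lexicographic optimization, so that the curvature of earlier blocks absorbs the nonconvex coupling to later ones. Each additional round reduces the tolerance by a further factor.

### 4.2 Optimal size

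**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $s\ge2$ and $0<\alpha\le\Delta\kappa^4(ds)^{-Cs}$, then*

$$\alpha^{-cd/s}\le k^*(\alpha^s,\alpha)\le\alpha^{-Cd/s}.$$

*(ii) If $0<\alpha\le1/2$, then $c\log(\kappa/\alpha)\le k^*(0,\alpha)\le Cd^2\log(1/\alpha)$.*

In the range of part (i), with $\tau=\alpha^s$, the trade-off reads

$$\log k^*\cdot\log(1/\tau)\asymp d\log^2(1/\alpha).$$

Doubling the number of digits to which the program is solved has, up to constants in the exponent, the effect of taking a square root of its size.

## 5 APPLICATION TO INFERENCE

Let $M_n$ be the smoothed and penalized empirical objective in equation (3) of Anonymous (2027). We take bandwidth $h=n^{-1/3}$ and penalty $\lambda=n^{-2/3}$, the orders used in its simulations. Theorems 1 and 2 of that paper state the following under its Assumptions 1–7. There are $R_1,m_0>0$ such that, with probability tending to one, $\nabla^2M_n\succeq m_0I$ on $B(\theta^*,hR_1)$. The minimizer $\hat\theta_h$ over this ball satisfies $\sqrt n(\hat\theta_h-\theta^*)\Rightarrow N(0,H_0^{-1}V_0H_0^{-1})$, where $H_0$ is the Hessian of the risk and $V_0$ is the variance of the corrected score.

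**Theorem 5.** *Suppose those assumptions hold, $|X|\le3$, and $|\theta^*|<2$. There are convex formulations of size at most $Cd^2\log(n/\Delta)$, not depending on $P$, with the following property. If $\check u$ minimizes the empirical loss and $\check\theta=\psi(\check u)$, then $\check\theta-\hat\theta_h=O_p(1/n)$. In particular, $\check\theta$ has the same limit law as $\hat\theta_h$.*

The tolerance of this program is necessarily very small. After rescaling, the nonconvex objective $\mathbb EM_n$ guarantees excess risk $\alpha\asymp n^{-1/3}$ over all distributions at tolerance of order $\Delta\alpha$. Fix $d$ and a mechanism satisfying Assumptions 1 and 2, and let $n$ be large. By Theorem 4, a convex replacement with the same guarantee needs $n^{\Omega(d)}$ variables. With no requirement on the tolerance, it still needs $\Omega(\log n)$.

## 6 CONCLUSION

The SVM with randomized response can be made globally convex to any positive accuracy. The cost is shared between variables and precision according to Theorem 4. Our lower bounds concern population objectives and do not limit the running time of general algorithms.

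Two questions remain. At zero tolerance, our bounds match for fixed $d$ but differ by a factor $d^2$ in general. At polynomial tolerance, we have determined the size only for accuracies below the threshold in Theorem 4(i).

## A APPENDIX

**Organization.** Appendix A.1 builds the hard distributions. Appendices A.2 and A.3 prove Theorems 1 and 2. Appendix A.4 turns a sequence of optimization problems into one convex program. Appendices A.5 and A.6 prove Theorems 3 and 5, and Appendix A.7 proves Theorem 4.

### A.1 The hard distributions

By exchanging the labels and replacing $\theta$ with $-\theta$, we may assume $y=+1$ in Assumption 1. Fix a formulation of size $k$ and an integer $1\le q\le d-1$.

Let $\mu$ be the uniform distribution on $\Omega=[-1,1]^q\times[-1,1]$, whose points are written $\omega=(w,t)$. Norms and inner products of functions refer to $\mu$. A *weight* is a measurable map $m:\Omega\to[0,1]$. For $\xi\in\mathbb R^q$, define

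$$f_m(\xi)=\int m\,(w^\top\xi-t)_+\,d\mu,\qquad S_\gamma(m)=\{\xi:f_m(\xi)\le\inf f_m+\gamma\}.$$

Two weights are *$\gamma$-separated* if their sets $S_\gamma$ are disjoint subsets of $[-1/q,1/q]^q$. Finally, let $\xi(\theta)=(\theta_{12},\dots,\theta_{1,q+1})/\sqrt q$.

**Lemma 1.** *For $\eta,\gamma\in(0,1]$ there are distributions $P_m$, indexed by weights, with the following properties.*

*(i) The expected loss under $P_m$ is $F_m(u)/(25+\eta\int m\,d\mu)$, where*

$$F_m(u)=\Phi(u)+\langle\kappa+\eta m,G(u)\rangle .$$

*Here $\Phi(u)$ and $G(u)(\omega)$ are convex in $u$ near $\mathcal U$. Each $G(u)$ is constant on the cells of a fixed finite partition of $\Omega$.*

*(ii) Suppose $S_\gamma(m)\subset[-1/q,1/q]^q$ and $m'$ is a weight with $\|m'-m\|_\infty\le\gamma/56$. Then $P_{m'}$ is regular. If $\theta\in\Theta$ and $\mathcal E_{P_{m'}}(\theta)\le\eta\gamma/52$, then $\xi(\theta)\in S_\gamma(m)$.*

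*Proof.* Let $x(\omega)=(1+t,-w/\sqrt q,0,\dots,0)$. Form a measure on pairs $(x,Y^*)$ from four parts:

- mass 8 at each of $(e_1,+1)$ and $(-e_1,-1)$;
- mass 4 at each of $(e_1,-1)$ and $(-e_1,+1)$;
- negatives at $x(\omega)$ with measure $\mu$;
- positives at $x(\omega)$ with measure $\eta m\mu$.

Let $\bar R$ be its total hinge loss. Put $a=\theta_{11}+\theta_0$, $b=\theta_{11}-\theta_0$ and $\rho=|a-1|+|b-1|$. The four atoms contribute at least $16+4\rho$. The score at $x(\omega)$ differs from $1+t-w^\top\xi(\theta)$ by at most $3\rho/2$, and these points have total mass at most 2. Since $\int(2+t-w^\top\xi)_+\,d\mu\ge2$,

$$\bar R(\theta)\ge18+\rho+\eta f_m(\xi(\theta)).\tag{1}$$

Equality holds if $\rho=0$ and $\|\xi(\theta)\|_1\le1$.

To obtain $P_m$, first round $\omega$ to the center of its cell in a grid of small diameter $\zeta$. Then replace every covariate $x$ by $x+\zeta N$ with probability $1-\zeta$, and by $\sqrt8N$ otherwise. Here $N$ has a smooth rotation-invariant density that is positive exactly on the open unit ball. Finally, normalize the measure.

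Let $G(u)(\omega)$ be the expected loss of a positive example generated from $\omega$. The expected loss of the corresponding negative example, minus $\kappa G(u)(\omega)$, is an integral of $L$ against a nonnegative measure, by Assumption 1. It is therefore convex in $u$. Collecting these terms and the atoms in $\Phi$ proves (i).

For (ii), the hinge loss is at most 7 on $\Theta$. Hence the unnormalized risk of $P_{m'}$ differs from $\bar R$ on $\Theta$ by at most $\eta\gamma/8+C\zeta$. Choose $\zeta$ so that this is at most $\eta\gamma/4$. Let $\theta^\circ\in\Theta$ have $\rho=0$, with $\xi(\theta^\circ)$ minimizing $f_m$ and the remaining coordinates zero. If $\xi(\theta)\notin S_\gamma(m)$, then by (1) the unnormalized risk at $\theta$ exceeds that at $\theta^\circ$ by more than $\eta\gamma/2$. The total mass is at most 26, which proves the implication.

It remains to check regularity. The risk is convex and even in the coordinates after $\theta_{1,q+1}$, so we may set these to zero. If $|\theta|=2$, then either $\xi(\theta)\notin S_\gamma(m)$, or $\theta_0^2+\theta_{11}^2\ge3$ and hence $\rho>1$. In both cases $\theta$ has larger risk than $\theta^\circ$. By convexity, a global minimizer $\theta^*$ lies in $\Theta$.

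By (1), $\theta^*$ has $\rho\le1/2$, so $\theta^*_{11}\ge3/4$ and $|\theta_0^*|\le1/4$. Both margin hyperplanes therefore cut the open ball of radius $\sqrt8$, where both class densities are positive. These densities are smooth and compactly supported. The Hessian at $\theta^*$ is the sum of the integrals of $XX^\top$ against positive multiples of these densities over the two margins, so it is positive definite. Thus the minimizer is unique and $P_{m'}$ is regular. □

We use the following consequence of (i). Suppose $u$ minimizes $H$ over $\mathcal U$, where $H$ is some $F_m$ plus an affine function. Then $H-\kappa\int G\,d\mu$ is convex. The sum rule for subdifferentials gives subgradients $b(\omega)$ of $G(\cdot)(\omega)$ at $u$, constant on cells, such that for all $v\in\mathcal U$,

$$E(v):=G(v)-G(u)-b^\top(v-u)\ge0,\qquad H(v)\ge H(u)+\kappa\|E(v)\|_1.\tag{2}$$

A *measurement* of $m$ is the exact value of $\langle m,\phi\rangle$ for a query $\phi\in L^1(\mu)$. All procedures below are deterministic, and may choose queries using the answers from earlier rounds. They know $\Phi$ and $G$. Charging only for queries to the unknown part of the distribution parallels the label-dependent queries of Daniely & Feldman (2019).

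### A.2 Proof of Theorem 1

**Proposition 1.** *If $\eta=\kappa\tau^{1/T}$, then $T$ rounds of $k$ measurements suffice to find $u$ with $F_m(u)\le\min F_m+25\tau$, for every weight $m$.*

*Proof.* We use a nonsmooth form of Bregman gradient descent (Bauschke et al., 2017; Lu et al., 2018). Let $u_0$ minimize $F_0$, with $b_0$ and $E_0$ as in (2). Given $u_j$, $b_j$ and $E_j$, put

$$H_j(v)=F_m(v)+\eta\langle1-m,E_j(v)\rangle .$$

Up to a constant, this equals $F_1(v)-\eta v^\top\int(1-m)b_j\,d\mu$. So $k$ measurements determine a minimizer $u_{j+1}$ of $H_j$, together with $b_{j+1}$ and $E_{j+1}$ satisfying (2).

Let $u^*$ minimize $F_m$. Since $F_m\le H_j\le F_m+\eta\|E_j\|_1$, (2) gives

$$F_m(u_{j+1})-F_m(u^*)+\kappa\|E_{j+1}(u^*)\|_1\le\eta\|E_j(u^*)\|_1 .$$

Also $\kappa\|E_0(u^*)\|_1\le F_0(u^*)-F_0(u_0)\le25$. Iterating yields $F_m(u_T)-F_m(u^*)\le25(\eta/\kappa)^T$. □

Next we bound what these measurements can reveal. Let $g_\xi(w,t)=w\,\mathbf 1\{t<w^\top\xi\}$, so that $\nabla f_m(\xi)=\int m\,g_\xi\,d\mu$. For a subspace $V\subset L^1(\mu)$, define

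$$\Gamma(\xi,V)=\inf\{\|z^\top g_\xi-\phi\|_1:\ \|z\|_1=1,\ \phi\in V\}.$$

The indicators in $g_\xi$ and $g_{\xi'}$ differ on a set of measure at most $\|\xi-\xi'\|_1/2$. Hence $\Gamma(\cdot,V)$ and each coordinate of $\nabla f_m$ are $1/2$-Lipschitz for the $\ell_1$ norm.

**Lemma 2.** *Let $q=1$ or $q\ge6$, and let $\dim V\le K$ with $K\ge1$. If $r>0$ and $\|\xi_0\|_1+r\le1$, there is $\xi$ with $\|\xi-\xi_0\|_1\le r$ and $\Gamma(\xi,V)\ge cr\,q^{-2}K^{-6/q}$.*

*Proof.* Restrict all functions to the slab $|t-w^\top\xi_0|\le r$ and substitute $t=w^\top\xi_0+rt'$. This turns $g_{\xi_0+r\xi}$ into $g_\xi$, and $L^1$ norms on the slab are $r$ times the new norms. It therefore suffices to treat $\xi_0=0$ and $r=1$.

*Case $q=1$.* The $K+1$ differences $g_{i/(K+1)}-g_{(i-1)/(K+1)}$ have disjoint supports and norm $1/(6K+6)$. Suppose $\Gamma<1/(12K+12)$ at all the grid points. Then each difference is at distance less than its norm from an element of $V$. These elements satisfy a nontrivial linear relation, which contradicts the disjointness of the supports.

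*Case $q\ge6$.* We test against orthogonal sinusoids, as Barron (1993) did for linear approximation. For an integer $M$ and $\nu\in\{1,\dots,M\}^q$, put

$$\xi^\nu=\frac{\nu}{qM},\qquad\chi_\nu=\exp\{\mathrm i\pi qM(t-w^\top\xi^\nu)\},\qquad\beta=\frac1{6\pi q^2M}.$$

The functions $\chi_\nu$ are orthonormal. Integrating first in $t$ gives

$$\int(z^\top g_{\xi^\nu})\,w_j\chi_\nu\,d\mu=\mathbb E_w\Big[(z^\top w)w_j\frac{1-\chi_\nu(w,-1)}{2\mathrm i\pi qM}\Big]=\frac{z_j}{6\mathrm i\pi qM}.$$

The oscillating term vanishes because each monomial $w_lw_j$ omits a coordinate, and that coordinate has a nonzero integer frequency. If $\|z\|_1=1$, the integral has modulus at least $\beta$ for some $j$.

Take an Auerbach basis $(\phi_i)$ of $V$. Thus $\|\phi_i\|_1=1$, and every coefficient of $\phi\in V$ is at most $\|\phi\|_1$ in absolute value. Let $\Omega_0=\{\sum_i|\phi_i|\le4K/\beta\}$. Its complement has measure at most $\beta/4$.

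Suppose $\Gamma(\xi^\nu,V)<\beta/4$ for all $\nu$. Since $|z^\top g_\xi|\le1$, for each $\nu$ there are $j$ and $\phi\in V$ with $\|\phi\|_1\le2$ and $|\int_{\Omega_0}\phi w_j\chi_\nu\,d\mu|\ge\beta/2$. By Cauchy–Schwarz,

$$\sum_{i,j}\Big|\int_{\Omega_0}\phi_iw_j\chi_\nu\,d\mu\Big|^2\ge\frac{\beta^2}{16K}.$$

Sum over $\nu$ and apply Bessel's inequality:

$$\frac{M^q\beta^2}{16K}\le q\int_{\Omega_0}\sum_i\phi_i^2\,d\mu\le\frac{4qK^2}{\beta}.$$

Thus $M^{q-3}\le Cq^7K^3$. Since $q\ge6$, this fails for $M=\lceil C'K^{6/q}\rceil$ with a large universal $C'$. For this $M$, some $\xi^\nu$ has $\Gamma\ge\beta/4$. □

**Proposition 2.** *Let $q=1$ or $q\ge6$, and put $\gamma=(2qTk^{1/q})^{-CT}$. Every procedure with $T$ rounds of $k$ measurements receives the same answers on some pair of $\gamma$-separated weights.*

*Proof.* Put $a=1/(4T+4)$. Let $\gamma_*=cq^{-2}(kT)^{-6/q}\le1$ be the factor from Lemma 2, and let $r_j=(a\gamma_*)^j/(4q)$. For $j=0,\dots,T$ we construct $m_j$ and $\xi_j$ such that

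$$\|m_j-\tfrac12\|_\infty\le ja,\qquad\|\xi_j\|_1\le\frac{ja}{4q},\qquad\nabla f_{m_j}(\xi_j)=0,\qquad\Gamma(\xi_j,V_j)\ge r_j .$$

Here $V_j$ is the span of the queries made in the first $j$ rounds on input $m_j$. We start with $m_0=1/2$, $\xi_0=0$ and $V_0=\{0\}$. The last condition holds because $\mathbb E|z^\top w|\ge\|z\|_\infty/2$.

Suppose $\|\xi-\xi_j\|_1\le ar_j$. Then $\Gamma(\xi,V_j)\ge r_j/2$ and $\|\nabla f_{m_j}(\xi)\|_\infty\le ar_j/2$. So the functional

$$\phi+z^\top g_\xi\longmapsto-z^\top\nabla f_{m_j}(\xi),\qquad\phi\in V_j,$$

is well defined and has norm at most $a$. By the Hahn–Banach theorem, there is a function $e$ with

$$\|e\|_\infty\le a,\qquad e\perp V_j,\qquad\nabla f_{m_j+e}(\xi)=0.\tag{3}$$

The weights $m_j+e$ and $m_j$ give the same answers in the first $j$ rounds. Hence, for $j<T$, the queries of round $j+1$ do not depend on the choice of $\xi$, and they determine $V_{j+1}$. Choose $\xi_{j+1}$ by Lemma 2 with $r=ar_j$. Then let $m_{j+1}=m_j+e$, with $e$ given by (3) for $\xi=\xi_{j+1}$. This completes the induction.

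Apply (3) once more, with $j=T$ and $\xi=\xi_T+\rho e_1$, where $\rho=ar_T$. We obtain two weights with values in $[1/4,3/4]$ and identical answers. Their minimizers are at distance $\rho$, and each has $\ell_1$ norm at most $1/(16q)$.

For either weight $m$, the function $f_m-f_{1/4}$ is convex. On the $\ell_1$ unit ball, $f_{1/4}(\xi)=1/16+|\xi|^2/48$. So $f_m$ exceeds its minimum by at least $\rho^2/432$ at distance $\rho/3$ from its minimizer. By convexity, the weights are $(\rho^2/500)$-separated. Finally, $\rho^2/500\ge(2qTk^{1/q})^{-CT}$. □

*Proof of Theorem 1.* For $q=1$ or $q\ge6$, use Lemma 1 with the values of $\eta$ and $\gamma$ from Propositions 1 and 2. The procedure of Proposition 1 returns the same point $u$ on two $\gamma$-separated weights. This point minimizes the expected loss to within $\tau$ under both distributions. If $\alpha\le\eta\gamma/52$, Lemma 1(ii) places $\xi(\psi(u))$ in two disjoint sets. Hence $\alpha>\eta\gamma/52$, which is the claim. The cases $2\le q\le5$ follow from $q=1$ after enlarging $C$. □

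### A.3 Proof of Theorem 2

Say that $u$ is *optimal for $m$* if it minimizes $F_m$ over $\mathcal U$. If $u$ is optimal for $m$ and $v$ is optimal for $m'$, then

$$0\le F_m(v)-F_m(u)\le\eta\langle m-m',G(v)-G(u)\rangle.\tag{4}$$

Let $W$ be the span of the $k$ coordinates of the function $b$ given by (2) at $u$. Combining (2) and (4), for every $v$ that is optimal for some weight,

$$\operatorname{dist}_{L^1}\big(G(v)-G(u),W\big)\le(\eta/\kappa)\,\|G(v)-G(u)\|_1.\tag{5}$$

**Proposition 3.** *Let $0<\sigma<1/2$ and $\eta=\kappa\sigma^210^{-4k}$. There is a procedure that, given any $m$ with $\sigma\le m\le1-\sigma$, makes fewer than $2k$ measurements and returns a point optimal for some weight $m'$ with $\|m'-m\|_\infty\le\sigma$.*

*Proof.* Put $N=2k$ and $\sigma_j=2^{j-N}\sigma$. Let $\mathcal C_j$ be the set of admissible inputs consistent with the first $j$ answers. We maintain $m_j\in\mathcal C_j$ and a point $u_j$ that is optimal for a weight within $\sigma_j$ of $m_j$. Start with any $m_0\in\mathcal C_0$ and any $u_0$ optimal for it.

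*Step 1: choosing a measurement.* Let $j<N$. For each $m\in\mathcal C_j$, take a saddle point of

$$(v,e)\longmapsto F_m(v)+\eta\langle e,G(v)-G(u_j)\rangle,$$

where $v\in\mathcal U$ and $e$ is constant on cells with $\|e\|_\infty\le\sigma_{j+1}$. A saddle point exists because both sets are compact and convex, and the function is continuous, convex in $v$ and affine in $e$. Denote its first component by $v_j(m)$. This point is optimal for $m+e$, and

$$\langle e,G(v_j(m))-G(u_j)\rangle=\sigma_{j+1}\|G(v_j(m))-G(u_j)\|_1.\tag{6}$$

Let $\rho_j=\sup_{m\in\mathcal C_j}\|G(v_j(m))-G(u_j)\|_1$. If $\rho_j=0$, return $u_j$. By (4), it is optimal for the corresponding $m+e$, whichever $m\in\mathcal C_j$ is the input.

Otherwise, choose $m_j^\sharp\in\mathcal C_j$ for which this norm is at least $\rho_j/2$. Let $\phi_j$ be $G(v_j(m_j^\sharp))-G(u_j)$, normalized in $L^1$. By (4) and (6),

$$\langle m_j-m_j^\sharp,\phi_j\rangle\ge\sigma_{j+1}-\sigma_j\ge\sigma_0.\tag{7}$$

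Measure $\phi_j$, choose $m_{j+1}\in\mathcal C_{j+1}$, and put $u_{j+1}=v_j(m_{j+1})$.

*Step 2: the radii grow slowly.* Suppose $j+1<N$. For $m\in\mathcal C_{j+1}$, put

$$A=G(v_{j+1}(m))-G(u_{j+1}),\qquad A'=G(v_j(m))-G(u_{j+1}).$$

Then $\|A'\|_1\le2\rho_j$. Let $e$ and $e'$ be the perturbations associated with $v_{j+1}(m)$ and $v_j(m)$. By (4), $\langle e-e',A\rangle\le\langle e-e',A'\rangle$. By (6), this gives

$$(\sigma_{j+2}-\sigma_{j+1})\|A\|_1\le(\sigma_{j+2}+\sigma_{j+1})\|A'\|_1 .$$

Hence $\rho_{j+1}\le6\rho_j$.

*Step 3: termination.* Suppose $N$ measurements are made, and let $W$ be the space in (5) for $u=u_N$. By Step 2, both $G(u_j)$ and $G(v_j(m_j^\sharp))$ lie within $6^N\rho_j$ of $G(u_N)$. So (5) shows that every $\phi_j$ is within $\nu=4\cdot6^N\eta/\kappa$ of $W$.

We finish with a determinant comparison of the kind used by DeVore et al. (2013). Consider the $N\times N$ matrix with entries $\langle m_j-m_j^\sharp,\phi_i\rangle$. They vanish for $i<j$, so by (7) its determinant is at least $\sigma_0^N$. Its entries are bounded by 1, and it is entrywise within $\nu$ of a matrix of rank at most $k$. Its $k$ largest singular values are therefore at most $N$, and the other $k$ are at most $N\nu$. Thus $\sigma_0^2\le N^2\nu$, that is, $100^N\le4N^224^N$. This is false for $N\ge2$. □

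The next proposition is a convex analogue of the optimality of bisection (Sikorski, 1982).

**Proposition 4.** *Let $q=1$ and $\gamma=48^{-T}/400$. Every procedure making at most $T$ measurements receives the same answers on some pair of $\gamma$-separated weights bounded by $1/2$.*

*Proof.* Split $[-1/2,1/2]$ into $2\cdot4^T$ equal intervals. For a probability vector $\pi$ on these intervals, let $m_\pi=\frac12\sum_I\pi_I\mathbf 1\{t/w\in I\}$. Substituting $t=wy$ gives

$$f_{m_\pi}(\xi)=\frac1{24}\sum_I\pi_I\int_I|\xi-y|\,dy .$$

After $j$ answers, we maintain a block of $2\cdot4^{T-j}$ consecutive intervals. For each $I$ in the block we keep a vector $\pi^I$ consistent with the answers. It gives mass $3^{-j}$ to $I$, no mass to the rest of the block, and equal masses to the two sides of the block. We start with point masses.

Given the next query, cut the block into quarters. By symmetry, suppose that the answers for the vectors $\pi^I$ vary over the second quarter by no more than they vary over the third. For each $I$ in the second quarter, we can then choose a mixture $\bar\pi^I$ of vectors from the third quarter so that the sum of the answers for $\pi^I$ and $\bar\pi^I$ does not depend on $I$. Fix $I_0$ in the first quarter. The vectors $(\pi^I+\pi^{I_0}+\bar\pi^I)/3$ share one answer and satisfy the invariant, with the second quarter as the new block.

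Two intervals remain after $T$ steps. For each, the corresponding function is minimized at the midpoint and is larger by $48^{-T}/384$ at both endpoints. So the two sets $S_\gamma$ lie in disjoint open intervals. □

*Proof of Theorem 2.* Take $q=1$, $T=2k$, $\gamma=48^{-2k}/400$ and $\sigma=\gamma/112$, with $\eta$ as in Proposition 3. Run that procedure on $m+\sigma$, whose measurements are determined by those of $m$. By Proposition 4, it returns the same $u$ for two $\gamma$-separated weights. For each of them, $u$ is optimal for a weight within $\gamma/56$. Lemma 1(ii) then forces $\alpha>\eta\gamma/52\ge\kappa C^{-k}$. □

### A.4 Stacking optimization problems

**Lemma 3.** *Let $\mathcal V_1,\dots,\mathcal V_T$ be compact convex subsets of finite-dimensional normed spaces, and give their product the sum norm. Let $B\ge\max\{T,100\}$. Suppose that on an open convex neighborhood of the product, for all data points $z$:*

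- *$\ell_j(v_1,\dots,v_j;z)$ is $C^2$ and linear in $v_j$, and its second derivative has norm at most $B$;*
- *$H_j(v_j)$ is convex, and $N_j(v_j)$ is $C^2$ with $N_j''[y,y]\ge\|y\|^2/9$;*
- *$|\ell_j|$, $|H_j|$ and $|N_j|$ are at most $B$.*

*Then*

$$L=\frac12+\sum_{j=1}^TB^{-10j}\big(\ell_j+H_j+B^{-2}N_j\big)$$

*is convex in $v$ and takes values in $[0,1]$. For any distribution of $z$, if $v$ minimizes $\mathbb EL$ to within $B^{-10T-1}$, then each $v_j$ minimizes $\mathbb E\ell_j(v_1,\dots,v_{j-1},\cdot\,;z)+H_j$ over $\mathcal V_j$ to within $4/B$.*

*Proof.* Put $\beta=B^{-10}$. For a direction $y$, let $\bar y=\max_j\beta^{j/2}\|y_j\|$ and $S_j=\sum_{i<j}\|y_i\|$. Then $\beta^{j/2}S_j\le2\sqrt\beta\,\bar y$. Since $\ell_j$ is linear in $v_j$,

$$\beta^j|\ell_j''[y,y]|\le\beta^jBS_j(2\|y_j\|+S_j)\le8B\sqrt\beta\,\bar y^2 .$$

The sum over $j$ is at most $8B^{-3}\bar y^2$. The terms $N_j$ contribute at least $B^{-2}\bar y^2/9$, which is larger. Hence $L$ is convex. Also $|L-1/2|\le6B\beta\le1/2$.

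For the last claim, replace $v_j$ by any competitor and keep the other blocks fixed. The later terms change by at most $4B\beta^{j+1}$, and the term $N_j$ by at most $2\beta^j/B$. After division by $\beta^j$, the gain in $\mathbb E\ell_j+H_j$ is at most $1/B+2/B+4B\beta\le4/B$. □

### A.5 Proof of Theorem 3(i) and (ii)

For (i), take an $(\alpha/6)$-net $\{\theta_i\}$ of $\Theta$ with at most $(25/\alpha)^D$ points. On the simplex, use

$$L(u)=\frac12+\frac\Delta{14}\sum_iu_i\tilde l(\theta_i;X,Y),\qquad\psi(u)=\sum_iu_i\theta_i .$$

The risk is convex and 3-Lipschitz, so the excess risk is at most $14\tau/\Delta+\alpha/2=\alpha$.

For (ii), let $Z$ be a standard Gaussian vector and let $\zeta=\alpha/(28\sqrt D)$. Define

$$\tilde f(\theta;X,Y)=\mathbb E_Z\big[\tilde l(\theta+\zeta Z;X,Y)+4\operatorname{dist}(\theta+\zeta Z,\Theta)\big].\tag{8}$$

Its mean $f$ is convex and 7-Lipschitz. It exceeds $R_P+4\operatorname{dist}(\cdot,\Theta)$ by an amount in $[0,\alpha/4]$. Let $\varphi=f-\min f$, and let $\Pi$ be the projection onto $\Theta$. Then $\varphi\le10$ on the unit ball, and

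$$\mathcal E_P(\Pi\theta)+\operatorname{dist}(\theta,\Theta)\le\varphi(\theta)+\alpha/4.\tag{9}$$

The construction follows a cooling schedule, as in Kalai & Vempala (2006), with ellipsoids in place of Gibbs distributions.

*Step 1: good ellipsoids.* Put $M=(12D/\alpha)^{1/T}$ and $t_j=2M^{-j}$. Let $U$ be uniform on the unit ball. For an invertible affine map $\sigma$, define

$$\bar\varphi(\sigma)=\mathbb E\varphi(\sigma(U)),\qquad\Psi_j(\sigma)=\bar\varphi(\sigma)/t_j-\log|\det\sigma| .$$

By (9), $\Psi_j$ attains its minimum. For $j\ge1$, call $\sigma$ *$j$-good* if $\Psi_j(\sigma)\le\min\Psi_j+1$. Only the identity is called 0-good. Every $j$-good map satisfies

$$\bar\varphi(\sigma)\le3Dt_j,\qquad\varphi(\sigma(y))\le6Dt_j\quad\text{for }|y|\le1/(2D).\tag{10}$$

The first inequality is immediate for $j=0$. For $j\ge1$, contract $\sigma$ by the factor $1/2$ toward a minimizer of $f$. Comparing values of $\Psi_j$ gives $\bar\varphi(\sigma)/(2t_j)\le D\log2+1$. For the second inequality, apply Jensen's inequality on the ball with center $y$ and radius $1-1/(2D)$. This ball has at least half the volume of the unit ball, and $\varphi\ge0$.

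*Step 2: successive ellipsoids.* Let $\sigma$ be $(j-1)$-good. By polar decomposition and the rotation invariance of $U$, some minimizer of $\Psi_j$ has the form $\sigma^*(y)=\sigma(b+Ay)$ with $A$ symmetric and positive definite. We claim that

$$\det A\ge(e^3M)^{-D},\qquad|b|+\|A\|_{\rm op}\le R:=CD^2.\tag{11}$$

Contracting $\sigma$ by $1/M$ toward a minimizer of $f$ gives $\min\Psi_j\le3D+D\log M-\log|\det\sigma|$. Since $\bar\varphi\ge0$, this proves the first bound.

For the second, we show that $\varphi(\sigma(x))\le6Dt_{j-1}$ implies $|x|\le CD$. When $j=1$, this follows from (9). When $j>1$ and $x\ne0$, compose $\sigma$ with

$$y\longmapsto\Big(1-\frac1D\Big)y+\frac1{2D}\Big(1+\frac{x^\top y}{|x|}\Big)x .$$

For $|y|\le1$, the image is a convex combination of $y$ and a point of the segment $[0,x]$, the latter with weight $1/D$. By (10), $\bar\varphi$ increases by at most $6t_{j-1}$. The determinant is multiplied by at least $|x|/(2eD)$. Since $\sigma$ is good, $|x|\le2e^8D$. By (10) for $\sigma^*$, this bound applies to $x=b+Ay$ for all $|y|\le1/(2D)$, which proves (11).

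*Step 3: one block.* Put $\epsilon=1/(16DM)$. Let $\mathcal G$ be the points of the lattice $\epsilon(2D^{3/2})^{-1}\mathbb Z^D$ in the ball of radius $R+1$. Let $\mathcal V$ consist of the triples $(\pi,b,A)$ such that:

- $\pi$ is a probability vector on $\mathcal G$;
- $A$ is symmetric and positive definite, $\det A\ge(2e^3M)^{-D}$, and $|b|+\|A\|_{\rm op}\le R$;
- $\sum_y\pi_yg(y)\ge\mathbb Eg(b+AU)$ for every convex $g:\mathbb R^D\to\mathbb R$.

This set is compact and convex, and does not depend on $P$. Given a $(j-1)$-good map $\sigma$, consider

$$J(\pi,b,A)=t_j^{-1}\sum_y\pi_y\varphi(\sigma(y))-\log\det A-\log|\det\sigma| .$$

By the last constraint, $J$ is at least the value of $\Psi_j$ at the map $y\mapsto\sigma(b+Ay)$.

Now take $(b,A)$ from Step 2. Round $(1-\epsilon)(b+AU)$ at random, without bias, to a vertex of its lattice cube, and let $\pi$ be the law of the result. Then $(\pi,(1-\epsilon)b,(1-\epsilon)A)\in\mathcal V$ by Jensen's inequality. The rounded point equals $(1-\epsilon)(b+AU)+\epsilon y$ with $|y|\le1/(2D)$. By convexity and (10), the value of $J$ at this triple is at most

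$$\min\Psi_j+6D\epsilon M-D\log(1-\epsilon)\le\min\Psi_j+\tfrac12 .$$

Consequently, every minimizer of $J$ to within $1/2$ yields a $j$-good map.

*Step 4: stacking.* Take $T$ blocks $v_j=(\pi_j,b_j,A_j)\in\mathcal V$, with norm $\|\pi\|_1+|b|+\|A\|_F$. Let $\sigma_0$ be the identity and $\sigma_j(y)=\sigma_{j-1}(b_j+A_jy)$. Apply Lemma 3 with

$$\ell_j=t_j^{-1}\sum_y\pi_{j,y}\tilde f(\sigma_{j-1}(y);X,Y),\qquad H_j=-\log\det A_j,$$

$$N_j=\sum_y\Big(\pi_{j,y}+\frac1{|\mathcal G|}\Big)\log\Big(\pi_{j,y}+\frac1{|\mathcal G|}\Big)+|b_j|^2+\|A_j\|_F^2 .$$

Cauchy–Schwarz gives the required curvature of $N_j$ on a small neighborhood of $\mathcal V$. The remaining hypotheses follow from these bounds:

- $\sigma_{j-1}(y)$ and its first two derivatives in the blocks are at most $(CR)^T$;
- $|\tilde f(\theta)|\le C(1+|\theta|)/\Delta$, $|\nabla\tilde f|\le C/\Delta$ and $\|\nabla^2\tilde f\|_{\rm op}\le C/(\Delta\zeta)$;
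- $1/t_j\le6D/\alpha$ and $|\mathcal G|\le(CD^{9/2}M)^D$.

We may therefore take $B=(D^T/(\Delta\alpha))^C$.

At tolerance $B^{-10T-1}$, Lemma 3 and Step 3 show by induction that $\sigma_j$ is $j$-good for every $j$. Use the link $\psi=\Pi\sigma_T(0)$. By Jensen's inequality and (10), $\varphi(\sigma_T(0))\le3Dt_T=\alpha/2$. So (9) gives $\mathcal E_P(\psi)\le\alpha$. The size is at most $T(|\mathcal G|+D+D^2)\le TD^{CD}\alpha^{-D/T}$. □

### A.6 Proofs of Theorem 3(iii) and Theorem 5

We stack a smooth version of the center-of-gravity method, whose statistical query form appears in Feldman et al. (2017). We use Grünbaum's inequality for log-concave densities: every closed halfspace containing the mean has probability at least $1/e$ (Lovász & Vempala, 2007).

**Lemma 4.** *Let $\tilde f(\theta;z)$ be $C^3$ in $\theta$ near $\Theta$, with derivatives of orders 0 to 3 bounded uniformly in $z$. Let $\Lambda\ge1\ge\epsilon>0$ and $T=\lceil7D\log(16\Lambda/\epsilon)\rceil$. There are a convex formulation of size $T(D+1)$ and $\tau>0$ with the following property. Take any distribution of $z$ for which $f=\mathbb E\tilde f$ has $|\nabla f|\le\Lambda$ on $\Theta$. Every minimizer of $\mathbb EL$ to within $\tau$ determines $\theta_1,\dots,\theta_T\in\Theta$ such that:*

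*(a) its link satisfies $f(\psi)\le\min_jf(\theta_j)+\epsilon$;*

*(b) for every $\theta^\circ\in\Theta$, some $j$ has $\nabla f(\theta_j)^\top(\theta_j-\theta^\circ)\le2\epsilon$.*

*The function $f$ need not be convex.*

*Proof.* Let the block $v_j=(a_j,b_j)\in\mathbb R^D\times\mathbb R$ range over a ball containing all values of $(\nabla\tilde f,\tilde f)$ on $\Theta$. Define $\theta_j$ recursively as the mean of the log-concave density proportional to

$$w_j(\theta)=\mathbf 1_\Theta(\theta)\prod_{i<j}\big[1+\exp\{3a_i^\top(\theta-\theta_i)/\epsilon\}\big]^{-1}.$$

It is a smooth function of the earlier blocks. Apply Lemma 3 with $\ell_j=-2v_j^\top(\nabla\tilde f,\tilde f)(\theta_j;z)$ and $H_j=N_j=|v_j|^2$. By compactness, its hypotheses hold for all large $B$. Choose $B$ with $4/B\le(\epsilon/8)^2$. Then $|v_j-(\nabla f,f)(\theta_j)|\le\epsilon/8$ for every $j$. Let the link return a point $\theta_j$ with the smallest $b_j$. This proves (a).

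The factor added at step $j$ is at most $1/2$ on a halfspace containing $\theta_j$. By Grünbaum's inequality, $\int w_{j+1}\le0.82\int w_j$.

Suppose (b) fails, and put $r=\epsilon/(16\Lambda)$. On the set $(1-r)\theta^\circ+r\Theta$ we then have $a_j^\top(\theta-\theta_j)\le-\epsilon$ for every $j$. Each factor is at least $0.95$ there. Hence $0.95^Tr^D\le0.82^T$, contrary to the choice of $T$. □

*Proof of Theorem 3(iii).* Apply Lemma 4 to (8), with $\Lambda=7$ and $\epsilon=\alpha/4$. Since $f$ is convex, (a) and (b) give $f(\psi)\le\min_\Theta f+3\epsilon$. On $\Theta$ we have $0\le f-R_P\le\alpha/4$, so $\mathcal E_P(\psi)\le\alpha$. □

*Proof of Theorem 5.* Apply Lemma 4 to the smoothed and penalized loss that defines $M_n$, with $\Lambda=8/\Delta$ and $\epsilon=n^{-2}$. This loss has the required derivatives because the kernel is $C^1$ with bounded derivative. Under the empirical distribution, $f=M_n$.

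The function $\bar M=\mathbb EM_n$ is convex. The gradient of the smoothed loss is a combination of mixtures of halfspace indicators, multiplied by the bounded vector $X$, with bounded coefficients. The uniform convergence bound for VC classes gives

$$\sup_\Theta|\nabla M_n-\nabla\bar M|=O_p(n^{-1/2})=o_p(h).$$

Put $r_0=hR_1/2$. By the results quoted in Section 5, with probability tending to one, $\nabla M_n(\hat\theta_h)=0$ and $\nabla^2M_n\succeq m_0I$ on $B(\hat\theta_h,r_0)\subset\Theta$. Thus $v^\top\nabla M_n(\hat\theta_h+rv)\ge m_0r$ for unit vectors $v$ and $0\le r\le r_0$. The derivative of $\bar M$ along a ray is nondecreasing, so the last display extends this bound beyond $r_0$. With probability tending to one,

$$v^\top\nabla M_n(\hat\theta_h+rv)\ge\tfrac12m_0\min\{r,r_0\}\qquad\text{whenever }r\ge0\text{ and }\hat\theta_h+rv\in\Theta.\tag{12}$$

Use (b) with $\theta^\circ=\hat\theta_h$. By (12), the resulting $\theta_j$ is within $O(1/n)$ of $\hat\theta_h$. Local convexity then gives $M_n(\theta_j)\le M_n(\hat\theta_h)+2n^{-2}$. By (a), $M_n(\check\theta)\le M_n(\hat\theta_h)+3n^{-2}$. Integrating (12) along the ray to $\check\theta$ yields

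$$\tfrac14m_0\min\{|\check\theta-\hat\theta_h|,r_0\}^2\le3n^{-2}.$$

Since $nr_0\to\infty$, the theorem follows. □

### A.7 Proof of Theorem 4

Part (ii) combines Theorem 2 with Theorem 3(iii).

For the lower bound in (i), let $C_1$ be the constant in Theorem 1. Take $q=d-1$ and $T=\lceil2s\rceil\le3s$. Then $\tau^{1/T}\ge\alpha^{1/2}$, so

$$k^{C_1T/q}\ge\kappa(6ds)^{-3C_1s}\alpha^{-1/2}\ge\alpha^{-1/4},$$

where the last step uses the assumed bound on $\alpha$. Hence $k\ge\alpha^{-d/(24C_1s)}$.

For the upper bound, let $C_2\ge1$ be the constant in Theorem 3(ii). If $s<3C_2$, use Theorem 3(i). Its tolerance is at least $\alpha^2\ge\alpha^s$, and its size is at most $\alpha^{-Cd/s}$.

If $s\ge3C_2$, use Theorem 3(ii) with $T=\lfloor s/(3C_2)\rfloor\ge s/(6C_2)$. The bound on $\alpha$ gives $\alpha\le\min\{\Delta,D^{-T}\}$, so the tolerance is at least $\alpha^{3C_2T}\ge\alpha^s$. It also gives $TD^{C_2D}\le\alpha^{-d/s}$. The size is therefore at most $\alpha^{-Cd/s}$. □
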